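# Switching Observers for Linear Systems: Offline Gains and the Memory Needed When Channels Drop Out

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a linear time-invariant plant whose $N$ output channels are read one at a time, under a schedule that is not known in advance. Residence times are bounded above and below. In every window of $K$ consecutive visits, at most $f$ channels are missing and the visited ones are jointly observable. We construct a Luenberger observer with any prescribed exponential decay rate. Its gains are computed offline and are selected by the active channel, a periodic visit counter, and a memory with only $f+1$ values. For $1\le f\le N-2$ and $K\ge N(N-1)$, this memory is optimal in the worst case, even among linear observers of arbitrary order. Without the counter, and for long windows, a Luenberger observer can need exponentially many memory values. If no channel drops out, one constant gain per channel suffices. These results strengthen the two-channel theorem of Sakha and Kamalapurkar and correct its gain construction.

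## 1 Introduction

Sensors that share a bus or a field of view must be read in turn, and occlusions or link failures may silence some of them for long periods. The estimator then sees one output at a time and cannot rely on any particular output returning. It is attractive to compute the observer gains beforehand and look them up during operation. This raises the question of how much the observer must remember in order to find the right gain.

With online computation, much is known. The Kalman–Bucy filter [2] records the measurement history in a Riccati equation. Tanwani, Shim and Liberzon [3] combine information from unobservable modes through corrections computed from the switching history. Wang et al. [4] combine subsystem observers under random switching.

Constant gains have been studied through fast pole placement when each mode is controllable or observable [5, 6]. Colonius and Mazanti [7] obtain arbitrary almost sure rates for decoupled subsystems actuated in turn. In the feedback setting, Chitour and Sigalotti [8] show that a positive duty fraction alone does not guarantee arbitrary rates. For complementary sensors, a basic tool is the sequential observability decomposition [9, 10], which Mitra et al. [11] use for distributed estimation over changing graphs.

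Between these extremes lie gains with finite memory. In discrete time, Lee and Khargonekar [12] characterize by linear matrix inequalities (LMIs) the existence of gains indexed by a record of recent modes. For state feedback, Picchiotti, Alves Lima and Girard [13] characterize fixed-time stabilization by a subspace recursion. Alves Lima, Della Rossa and Girard [14] show that memory is unnecessary for feedback stabilization.

The closest work is that of Sakha and Kamalapurkar [1]. Their Theorem 2 asserts convergence for two alternating, jointly observable channels with bounded residence times. The gains depend on the length and duty fraction of the current cycle. Their analysis omits the effect of one channel's correction on the other channel's observable coordinates, and Section 8.1 shows that the theorem can fail as stated.

In this paper, we keep the observer structure of [1] and prove the following.

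- **Channel dropouts (Theorem 2).** Let residence times be bounded above and below. If every window misses at most $f$ channels and visits a jointly observable set, a visit counter and $f+1$ memory values give any decay rate. The missing channels may change from window to window. Joint detectability suffices for exponential convergence.
- **Constant gains (Theorem 3).** If all channels recur, with uniform bounds on duty fractions and average switching frequency, neither counter nor memory is needed. Individual visits may be arbitrarily short.
- **Lower bounds (Theorems 4 and 5).** For $1\le f\le N-2$ and sufficiently long windows, $f+1$ cannot be reduced in the worst case. Without the counter, Luenberger observers need at least $\binom{N}{f+1}/(N-f)$ values in the worst case.

Theorem 3 combines the decomposition of [9, 10] with the pole-placement argument of [5, 6]. The main contribution is the sharp memory bound, which to our knowledge is new. Counting memory separately from a step counter is a convention borrowed from work on Markov decision processes; see [15].

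## 2 Problem Statement

Consider
$$
\dot x=Ax+Bu,\qquad y=C_{\rho(t)}x,\qquad \rho(t)\in\mathcal I:=\{1,\dots,N\},\tag{1}
$$
with $x\in\mathbb R^n$ and $C_i\in\mathbb R^{p_i\times n}$. A channel is selected at each of the instants $0=t_0<t_1<\cdots$, where $t_\ell\to\infty$. The interval $[t_\ell,t_{\ell+1})$ is called *visit* $\ell$, and $\rho_\ell$ is its channel. Consecutive visits may use the same channel.

Let $\mathcal S$ be a nonempty family of nonempty subsets of $\mathcal I$, and fix $K\ge N$ and $0<\underline h\le\bar h$. A schedule is *admissible* if it satisfies the following assumptions.

**(A1) Coverage.** The channels of any $K$ consecutive visits include all elements of some $S\in\mathcal S$.

**(A2) Bounded residence times.** $\underline h\le t_{\ell+1}-t_\ell\le\bar h$ for all $\ell$.

Let $\mathcal N_i$ be the unobservable subspace of $(A,C_i)$, and put $\mathcal N_S=\bigcap_{i\in S}\mathcal N_i$, with $\mathcal N_\emptyset=\mathbb R^n$. Define
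$$
f:=\max_{S\in\mathcal S}(N-|S|),\qquad \alpha_0:=\max_{S\in\mathcal S}\alpha(A|_{\mathcal N_S}).
$$
Here $\alpha$ denotes the largest real part of an eigenvalue and equals $-\infty$ on the zero space. Thus $\alpha_0=-\infty$ means that every $S\in\mathcal S$ is jointly observable, and $\alpha_0<0$ means that every $S\in\mathcal S$ is jointly detectable. The setting of [1] is $N=K=2$, $f=0$, $\alpha_0=-\infty$.

During visit $\ell$ the observer is
$$
\dot{\hat x}=A\hat x+Bu+\mathsf L_\ell(q_\ell,\rho_\ell)\,(y-C_{\rho_\ell}\hat x).\tag{2}
$$
Its memory starts from a fixed $q_0$ and obeys
$$
q_{\ell+1}=\delta_\ell(q_\ell,\rho_\ell),\qquad q_\ell\in\{1,\dots,M\}.\tag{3}
$$
The tables $\mathsf L_\ell$ and $\delta_\ell$ are fixed offline. The counter $\ell$ plays the role of the cycle index in [1] and says nothing about which channels were visited.

Put $\tilde x=\hat x-x$. The observer *attains the rate* $\omega\in\mathbb R$ if there is a $\kappa$ such that, for all schedules under consideration and all initial errors,
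$$
\|\tilde x(t)\|\le\kappa e^{\omega(t-t')}\|\tilde x(t')\|,\qquad t\ge t'\ge0.\tag{4}
$$

No rate below $\alpha_0$ is attainable. Indeed, a schedule that cycles through $S\in\mathcal S$ satisfies (A1), and along it $\tilde x(t)=e^{At}\tilde x(0)$ whenever $\tilde x(0)\in\mathcal N_S$. The objective is to attain every $\omega>\alpha_0$ with $M$ as small as possible.

## 3 Preliminaries

Norms are Euclidean. The logarithmic norm $\mu(F)=\lambda_{\max}((F+F^\top)/2)$ satisfies $\|e^{Ft}\|\le e^{\mu(F)t}$ for $t\ge0$. The first lemma is standard; compare [6] and [1, Lemma A.2].

**Lemma 1 (Polynomial prefactor).** *If $(A_o,C_o)$ is observable, there are constants $c,d\ge1$ and gains $L_o(\eta)$, $\eta\ge1$, such that*
$$
\|L_o(\eta)\|\le c\eta^d,\qquad \|e^{(A_o-L_o(\eta)C_o)t}\|\le c\eta^de^{-\eta t}\quad(t\ge0).
$$

*Proof.* See the Appendix.

Let $\mathcal X_0\subseteq\mathbb R^n$ be the spectral subspace of $A$ for the eigenvalues with real part at most $\alpha_0$. It contains $\mathcal N_S$ for each $S\in\mathcal S$, and it is zero in the jointly observable case.

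**Lemma 2 (Spectral splitting).** *If $U$ and $U'$ are $A$-invariant subspaces, then $(\mathcal X_0+U)\cap U'\subseteq\mathcal X_0+(U\cap U')$.*

*Proof.* See the Appendix.

## 4 Switching Observer Dynamics

A correction must not undo the work of earlier channels. We therefore confine each correction to a subspace that already contains the error, up to a small remainder.

### 4.1 Channel-Dependent Gains on a Subspace

Let $V$ be $A$-invariant and let $i\in\mathcal I$. Let the columns of $T_o$ be an orthonormal basis of the orthogonal complement of $V\cap\mathcal N_i$ in $V$. Put
$$
A_o=T_o^\top AT_o,\qquad C_o=C_iT_o.\tag{5}
$$
Both $V$ and $V\cap\mathcal N_i$ are invariant, so $C_iA^kT_o\xi=C_oA_o^k\xi$ for all $k\ge0$. If these vectors all vanish, then $T_o\xi\in V\cap\mathcal N_i$, which forces $\xi=0$. Hence $(A_o,C_o)$ is observable. Using Lemma 1, define
$$
L^\eta(V,i):=T_oL_o(\eta).
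$$
This gain has range in $V$. It is taken to be zero if $V\subseteq\mathcal N_i$. The design of [1] uses $V=\mathbb R^n$ for both channels.

### 4.2 Estimation Error Dynamics

**Lemma 3 (Ideal map of a visit).** *Given $V$ and $i$, there are $c,d\ge1$ with the following property. For $\eta\ge1$, $t\in[\underline h,\bar h]$ and $\Phi=e^{(A-L^\eta(V,i)C_i)t}$, there is a matrix $\Phi^\circ$ such that:*

*(a) $\Phi^\circ V\subseteq V\cap\mathcal N_i$;*

*(b) $\Phi^\circ V'\subseteq V'$ for every $A$-invariant $V'\supseteq V$;*

*(c) $\|\Phi\|,\|\Phi^\circ\|\le c\eta^d$ and $\|\Phi-\Phi^\circ\|\le c\eta^de^{-\eta\underline h}$.*

*Proof.* See the Appendix.

We call $\Phi^\circ$ the *ideal map* of the visit. For a visit with zero gain we take $\Phi^\circ=\Phi=e^{At}$, which preserves every $A$-invariant subspace.

### 4.3 Switched Implementation

The observer cannot simply wait for channel 1, which may never appear. Instead, it works with the other channels while it waits. If channel 1 appears, that work is abandoned and the error is moved into $\mathcal N_1$. If it does not appear, the other channels have at most $f-1$ dropouts among them, and in the observable case they remove the error altogether. Either way the error ends in $\mathcal N_1$, so the observer can forget which case occurred.

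To implement this recursion, form a tree whose nodes are the sets $J\subseteq\mathcal I$ with $|J|\le f+1$. The root is $\emptyset$, with $\max\emptyset=0$. If $|J|\le f$, the children of $J$ are the sets $J\cup\{j\}$ with $\max J<j\le N$. The leaves are thus the nodes with $|J|=f+1$ or $N\in J$. Define
$$
I(J)=\{i\in\mathcal I: i<\max J,\ i\notin J\},\qquad V(J)=\mathcal X_0+\mathcal N_{I(J)}.
$$
If $J'$ is a descendant of $J$, then $V(J')\subseteq V(J)$.

A *sweep* runs through the leaves in lexicographic order and assigns $K$ consecutive visits to each. It consists of
$$
\ell_s=K\sum_{k=0}^{f+1}\binom{N-1}{k}\tag{6}
$$
visits. The *phase* of a node consists of the visits assigned to the leaves in its subtree. For a node that is not a leaf, this is the concatenation of its children's phases, in increasing order.

The memory takes values in $\{1,\dots,f+1\}$, with $q_0=f+1$. Suppose visit $\ell$ is assigned to the leaf $\{j_1<\dots<j_k\}$, and write $J_r=\{j_1,\dots,j_r\}$. The tables are given by two rules.

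**(R1)** If $\rho_\ell=j_r$ with $r\le q_\ell$, use the gain $L^\eta(V(J_r),j_r)$ and put $q'=r$. Otherwise use zero gain and put $q'=q_\ell$.

**(R2)** If $q'\le k$ and visit $\ell$ is the last one in the phase of $J_{q'}$, put $q_{\ell+1}=f+1$. Otherwise put $q_{\ell+1}=q'$.

Each sweep is followed by $\ell_0$ visits with zero gain and unchanged memory, after which the pattern repeats. The parameters $\eta$ and $\ell_0$ are chosen in Section 6.

## 5 Geometric Property of a Sweep

**Theorem 1 (Error location after a sweep).** *Under any admissible schedule, a sweep that begins with $q=f+1$ ends with $q=f+1$, and the product of its ideal maps sends $\mathbb R^n$ into $\mathcal X_0$.*

*Proof.* Let $\xi$ be a vector propagated by the ideal maps. For a nonempty node $J$, put
$$
V^+(J)=\mathcal X_0+\mathcal N_{I(J)\cup\{\max J\}}.
$$
Lemma 2 gives $V(J)\cap\mathcal N_{\max J}\subseteq V^+(J)$. We prove the following claim by induction from the leaves upward.

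*Claim.* Let $J=\{j_1<\dots<j_r\}$ with $r\ge1$. Suppose its phase begins with $q=f+1$ and $\xi\in V(J)$, and contains no visit to $j_1,\dots,j_{r-1}$. Then the phase ends with $q=f+1$ and $\xi\in V^+(J)$.

*Step 1 (chaining the children).* Let $J$, possibly empty, be a non-leaf whose children satisfy the claim. Suppose its phase begins with $q=f+1$ and $\xi\in V(J)$, and visits no element of $J$. By the definitions,
$$
\begin{aligned}
V(J\cup\{\max J+1\})&=V(J),\\
V^+(J\cup\{j\})&=V(J\cup\{j+1\})\qquad(\max J<j<N),\\
V^+(J\cup\{N\})&=\mathcal X_0+\mathcal N_{\mathcal I\setminus J}.
\end{aligned}
$$
Applying the claim to the children in order shows that the phase ends with
$$
q=f+1,\qquad \xi\in\mathcal X_0+\mathcal N_{\mathcal I\setminus J}.\tag{7}
$$

*Step 2 (the claim when $j_r$ is visited).* Since $j_1,\dots,j_{r-1}$ are absent, $q\ge r$ throughout the phase, and every nonzero gain belongs to $J$ or to a descendant of $J$. By Lemma 3(b), $\xi$ remains in $V(J)$. Each visit to $j_r$ uses $L^\eta(V(J),j_r)$ and moves $\xi$ into $V^+(J)$, by Lemma 3(a).

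After the first such visit, $q=r$ for the rest of the phase. All other channels then receive zero gain, so $\xi$ stays in $V^+(J)$. At the end, (R2) restores $q=f+1$.

*Step 3 (the claim when $j_r$ is not visited).* The phase contains $K$ consecutive visits that avoid $J$. By (A1), some $S\in\mathcal S$ lies in $\mathcal I\setminus J$. Hence $r\le f$ and $\mathcal N_{\mathcal I\setminus J}\subseteq\mathcal X_0$.

If $J$ is not a leaf, Step 1 gives (7). If $J$ is a leaf, then $j_r=N$ and $I(J)=\mathcal I\setminus J$. In that case all gains in the phase vanish and the memory is unchanged, so (7) holds again. In both cases the phase ends with $\xi\in\mathcal X_0\subseteq V^+(J)$. This proves the claim.

*Step 4 (the root).* Apply Step 1 to $J=\emptyset$, using $V(\emptyset)=\mathbb R^n$ and $\mathcal N_{\mathcal I}\subseteq\mathcal X_0$. ∎

## 6 Main Results

**Theorem 2 (Convergence with $f+1$ memory values).** *For every $\omega>\alpha_0$, there is an observer (2)–(3) with $M=f+1$ and tables periodic in $\ell$ that attains the rate $\omega$ under (A1)–(A2). Consequently:*

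*(i) some negative rate is attainable if and only if every $S\in\mathcal S$ is jointly detectable;*

*(ii) every rate is attainable if and only if every $S\in\mathcal S$ is jointly observable, and in that case the period can be taken to be (6).*

The proof compares the true sweep with the ideal one. The visits with zero gain then let the component in $\mathcal X_0$ absorb the polynomial overshoot.

*Proof.* Use the observer of Section 4.3.

*Step 1 (one sweep).* Choose $c,d$ so that Lemma 3(c) holds for all nodes and for zero gain. Put $\pi(\eta)=(c\eta^d)^{\ell_s}$. Let $\Psi$ and $\Psi^\circ$ be the products of the true and ideal maps over a sweep. Replacing one factor at a time gives
$$
\|\Psi^\circ\|\le\pi(\eta),\qquad\|\Psi-\Psi^\circ\|\le\ell_s\pi(\eta)e^{-\eta\underline h}.
$$
By Theorem 1, every sweep begins with $q=f+1$, and $\Psi^\circ$ has range in $\mathcal X_0$.

*Step 2 (one period).* Choose $\omega'\in(\alpha_0,\omega)$ and $c_0$ with $\|e^{At}|_{\mathcal X_0}\|\le c_0e^{\omega't}$ for $t\ge0$. The sweep lasts $\sigma\le\ell_s\bar h$, and the remaining visits of the period last $\sigma'\in[\ell_0\underline h,\ell_0\bar h]$. Therefore
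$$
e^{-\omega(\sigma+\sigma')}\|e^{A\sigma'}\Psi\|
\le e^{|\omega|\ell_s\bar h}\pi(\eta)
\Big(c_0e^{-(\omega-\omega')\ell_0\underline h}+\ell_se^{(\|A\|+|\omega|)\ell_0\bar h-\eta\underline h}\Big).
$$
With $\ell_0=\lceil\sqrt\eta\,\rceil$, the right side tends to zero as $\eta\to\infty$. If $\mathcal X_0=\{0\}$, the same holds with $c_0=0$ and $\ell_0=0$. Fix $\eta$ so that the right side is at most 1. This choice does not depend on the schedule.

*Step 3 (all times).* Step 2 proves (4), with $\kappa=1$, between any two period boundaries. A period lasts at most $\bar\sigma=(\ell_s+\ell_0)\bar h$, and the finitely many error matrices $A-LC_i$ have norms at most some $g$. Any time interval consists of whole periods and at most two partial ones. Thus (4) holds with $\kappa=e^{2(g+|\omega|)\bar\sigma}$. Statements (i) and (ii) follow because no rate below $\alpha_0$ is attainable. ∎

When all channels recur, the counter can also be removed. We use the following condition, in the spirit of average dwell time [16].

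**(A3) Average access.** There are $s_i\in(0,1]$, $\tau>0$ and $\Delta\ge0$ such that, for every $i$ and every interval $[t',t]$, channel $i$ is active for a total time of at least $s_i(t-t')-\Delta$, spread over at most $(t-t')/\tau+\Delta$ visits.

If $f=0$, then (A1)–(A2) imply (A3) with $s_i=\underline h/(K\bar h)$, $\tau=\underline h$ and a suitable $\Delta$.

Put $V_i=\mathcal N_{\{1,\dots,i-1\}}$. Let $T_i,A_o^{(i)},C_o^{(i)}$ be the matrices of Section 4.1 for the pair $(V_i,i)$, and let $\mu_i=\max\{0,\mu(A_o^{(i)})\}$. Channels with $V_i\subseteq\mathcal N_i$ receive zero gain and impose no condition below.

**Theorem 3 (Constant gains).** *Let $\omega>\alpha(A|_{\mathcal N_{\mathcal I}})$. Choose $L_o^{(i)}$, $\eta_i>0$ and $\kappa_i\ge1$ such that $\|e^{(A_o^{(i)}-L_o^{(i)}C_o^{(i)})t}\|\le\kappa_ie^{-\eta_it}$ for $t\ge0$ and*
$$
\eta_i>\frac{\mu_i(1-s_i)-\omega}{s_i}+\frac{\ln\kappa_i}{s_i\tau}.\tag{8}
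$$
*Such a choice always exists. The constant gains $L_i=T_iL_o^{(i)}$ attain the rate $\omega$ over all schedules satisfying (A3) with the given constants.*

*Proof.* Lemma 1 permits $\ln\kappa_i=O(\ln\eta_i)$, so (8) is feasible.

*Step 1 (a common triangular form).* Each $A-L_iC_i$ preserves each of $V_1\supseteq\dots\supseteq V_{N+1}$. For $j\le i$, this is because $L_i$ has range in $V_i\subseteq V_j$. For $j>i$, it is because $C_iV_j=\{0\}$.

Let $T_{N+1}$ be an orthonormal basis matrix of $V_{N+1}=\mathcal N_{\mathcal I}$. In the basis $[T_1\ \cdots\ T_{N+1}]$, the error dynamics are block lower triangular. Since $T_j^\top L_i=0$ for $j\ne i$, diagonal block $i\le N$ equals $A_o^{(i)}-L_o^{(i)}C_o^{(i)}$ when $\rho=i$, and $A_o^{(i)}$ otherwise. The last block represents $A|_{\mathcal N_{\mathcal I}}$.

*Step 2 (the diagonal blocks).* Suppose channel $i$ is active for time $\theta$ in $[t',t]$, over $\nu$ visits. The transition matrix of block $i$ has norm at most
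$$
\kappa_i^\nu e^{-\eta_i\theta+\mu_i(t-t'-\theta)}
\le\big(\kappa_ie^{\eta_i+\mu_i}\big)^\Delta
e^{[\mu_i(1-s_i)-\eta_is_i+(\ln\kappa_i)/\tau](t-t')}.
$$
By (8) and the choice of $\omega$, all diagonal transitions are bounded by $\gamma e^{\omega'(t-t')}$ for some $\gamma$ and some $\omega'<\omega$.

*Step 3 (the full error).* The off-diagonal blocks are bounded. Lemma A.1 bounds the full transition by $e^{\omega'(t-t')}$ times a fixed polynomial in $t-t'$, which gives (4). ∎

In particular, under the standing assumptions of [1], a single pair of constant gains gives any prescribed rate for all admissible schedules at once.

We now show that $f+1$ cannot be reduced in Theorem 2. The lower bound covers all finite-dimensional linear observers
$$
\dot z=Fz+Gy+G_uu,\qquad\hat x=Hz+Dy\tag{9}
$$
equipped with a memory (3). On visit $\ell$, the coefficients may be any piecewise continuous functions of time determined by $(\ell,q_\ell,\rho_\ell)$. The coefficients and the maps $\delta_\ell$ may also depend on all past and future switching instants.

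**Theorem 4 (Necessity of $f+1$ memory values).** *Let $f\ge1$, let $\mathcal S$ consist of all sets of $N-f$ channels, and let $K\ge N(N-1)$. Suppose there are a nonzero subspace $\mathcal W\subseteq\ker(A-\lambda I)\subseteq\mathbb C^n$ and a constant $b\ge1$ such that, for all $i\ne j$, every $v\in\mathcal W$ has a splitting*
$$
v=v'+v'',\quad v'\in\mathcal W\cap\ker C_i,\quad v''\in\mathcal W\cap\ker C_j,\quad\|v'\|+\|v''\|\le b\|v\|.\tag{10}
$$
*Then, for every observer (9) with $M\le f$, some admissible schedule and initial condition give, with $u=0$,*
$$
\limsup_{t\to\infty}\frac1t\ln\|\tilde x(t)\|\ge\operatorname{Re}\lambda-\frac{\ln b}{\bar h}.\tag{11}
$$
*In particular, let $1\le f\le N-2$ and take*
$$
A=aI_2,\qquad C_i=[\cos(i\pi/N)\ \ \sin(i\pi/N)],\qquad a\bar h>\ln N.
$$
*Then $f+1$ memory values attain every rate, whereas every observer (9) with at most $f$ values has an unbounded error for some admissible schedule and initial condition.*

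The proof builds many schedules that the memory cannot distinguish, and then shows that the error cannot be small on all of them.

*Proof.* Take $t_\ell=\ell\bar h$.

*Step 1 (indistinguishable choices).* We construct pairs of channels $P_\ell$ and memory values $q_\ell$ recursively. Given $q_\ell$, any set $Z$ of $f+1$ channels contains $i\ne j$ with $\delta_\ell(q_\ell,i)=\delta_\ell(q_\ell,j)$, because $M\le f$. Let $P_\ell=\{i,j\}$, and let $q_{\ell+1}$ be the common value.

To specify $Z$, divide the visits into blocks of length $\binom N2$. Whenever possible, choose a $Z$ that contains no pair produced earlier in the current block; otherwise choose any $Z$. Each choice of the first kind produces a new pair. Hence, by the end of a block, every set of $f+1$ channels contains one of that block's pairs.

Now select any $\rho_\ell\in P_\ell$ for each $\ell$. Each block then visits some element of every set of $f+1$ channels, so it misses at most $f$ channels. Any $K$ consecutive visits contain a block. Thus all these schedules are admissible, and they share the memory sequence $(q_\ell)$.

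*Step 2 (a lower bound on finite intervals).* Fix $k'\ge1$ and put $t^*=(k'-\frac12)\bar h$. For $k<k'$ and a selection $w=(\rho_k,\dots,\rho_{k'-1})$, define a linear map on $\mathcal W$ by
$$
E_wv=e^{-\lambda t^*}\tilde x(t^*),\qquad\text{where }x(t)=e^{\lambda t}v\text{ and }z(t_k)=0.
$$
For the empty selection, put $E_wv=-v$.

Suppose $v\in\mathcal W\cap\ker C_i$ and a visit to $i\in P_{k-1}$ is placed before $w$. The output vanishes during that visit, so $z$ and $\hat x$ remain zero. Hence $E_{iw}v=E_wv$. By (10),
$$
\|E_w\|\le b\max_{i\in P_{k-1}}\|E_{iw}\|.
$$
Backward induction gives, for every $k<k'$, a selection with $\|E_w\|\ge b^{-(k'-k)}$.

*Step 3 (one infinite schedule).* Suppose $\rho_0,\dots,\rho_{k-1}$ have been selected. The transition matrix of $(x,z)$ over $[0,t_k]$ is invertible. By Step 2, for each $k'>k$ some continuation makes the map $\mathcal E(t^*):(x(0),z(0))\mapsto\tilde x(t^*)$ satisfy
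$$
\|\mathcal E(t^*)\|\ge c_ke^{t^*\operatorname{Re}\lambda}b^{-k'},
$$
where $c_k>0$ does not depend on $k'$. Choose $k'$ so large that $(\ln\|\mathcal E(t^*)\|)/t^*$ is at least the right side of (11) minus $1/(k+1)$. Then repeat the construction from $k'$.

This yields (11) with $\|\mathcal E(t)\|$ in place of $\|\tilde x(t)\|$. Since $\mathcal E(t)$ is a real matrix with finitely many columns, some coordinate vector is an initial condition satisfying (11).

*Step 4 (the planar plant).* Any two rows $C_i$ are independent, so $\alpha_0=-\infty$ and Theorem 2 gives every rate. Any two kernels meet at an angle $\phi\in[\pi/N,\pi/2]$. For $v',v''$ in these kernels,
$$
\|v'+v''\|^2\ge\|v'\|^2+\|v''\|^2-2\|v'\|\|v''\|\cos\phi\ge\sin^2(\phi/2)\,(\|v'\|+\|v''\|)^2.\tag{12}
$$
Since $\sin(\pi/(2N))\ge1/N$, condition (10) holds with $\mathcal W=\mathbb C^2$ and $b=N$. The right side of (11) is then positive. ∎

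The last result shows that the small memory in Theorem 2 depends on having the counter.

**Theorem 5 (Memory without a counter).** *Let $1\le f\le N-2$, $n=N-f$ and $A=aI_n$. Let the $C_i$ be rows, any $n$ of which are independent, and let $\mathcal S$ consist of all sets of $n$ channels. There are constants $K_0$ and $b$, depending only on these rows, with the following property. If $K\ge K_0$ and an observer (2)–(3) with tables independent of $\ell$ attains a rate below $a-(\ln b)/\bar h$, then*
$$
M\ge\frac1{N-f}\binom N{f+1}.
$$

For $f+1=\lfloor N/2\rfloor$, this bound is exponential in $N$.

*Proof.* Suppose $nM<\binom N{f+1}$. Discard the memory values that cannot be reached from $q_0$, and let all visits last $\bar h$. Below, $Z$ denotes a set of $f+1$ channels.

*Step 1 (a nonzero family of subspaces).* Consider families $R=(R_q)$ of subspaces of $\mathbb R^n$ indexed by memory values, with sums and inclusions taken componentwise. The total dimension of a family is at most $nM$. For $J\subseteq\mathcal I$, put
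$$
(\Gamma_JR)_p=\sum_{i\in J,\ q:\ \delta(q,i)=p}R_q\cap\ker C_i.
$$
Call $R$ closed if $\Gamma_{\mathcal I}R\subseteq R$. Define
$$
R^0=\Gamma_ZR,\qquad R^{k+1}=R^k+\Gamma_{\mathcal I}R^k,\qquad\bar\Gamma_ZR=R^{nM}.\tag{13}
$$
The increasing sequence $R^k$ has stabilized by step $nM$, so $\bar\Gamma_ZR$ is closed. If $R$ is closed, induction gives $\bar\Gamma_ZR\subseteq R$.

Start with $R_q=\mathbb R^n$ for all $q$, and replace $R$ by $\bar\Gamma_ZR$ whenever some $Z$ makes it smaller. After at most $nM$ replacements, $\bar\Gamma_ZR=R$ for every $Z$.

Some set $Z^*$ has not been used. Take $v\ne0$ annihilated by the $n-1$ rows outside $Z^*$. Every set $Z$ that was used contains a channel outside $Z^*$. So if $v$ belongs to a component of $R$, it also belongs to a component of $\Gamma_ZR\subseteq\bar\Gamma_ZR$. The final family $R$ is therefore nonzero.

*Step 2 (extending a word backward).* For a word $w$ of channels read from memory value $q$, let $E_{q,w}$ be the error transition multiplied by $e^{-a\bar h|w|}$. If $\delta(q,i)=p$ and $C_iv=0$, then $E_{q,iw}v=E_{p,w}v$.

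Fix $Z$, a word $w$, and a value $p$ with $R_p\ne\{0\}$. Apply Lemma A.2 to the sums in (13), descending from $R^{nM}=R$ to $R^0$ and then to $R$. At each stage keep the summand on which the transition has the largest norm. Each stage prepends at most one channel, and the last stage prepends a channel of $Z$. We obtain a value $q$ and a word $w'$ leading from $q$ to $p$, beginning with a channel of $Z$, such that
$$
1\le|w'|\le nM+1,\qquad\|E_{q,w'w}|_{R_q}\|\ge b^{-1}\|E_{p,w}|_{R_p}\|.
$$
Here $b\ge1$ depends only on the rows $C_i$ and on $\delta$.

*Step 3 (admissible schedules).* Start with the empty word and repeat Step 2, letting $Z$ run cyclically through all sets of $f+1$ channels. This gives arbitrarily long words $w$ with $\|E_{q,w}\|\ge b^{-|w|}$ for some $q$. Any $K_1=(nM+1)\binom N{f+1}$ consecutive letters of such a word meet every $Z$.

Precede $w$ by a word of length less than $M$ leading from $q_0$ to $q$, and follow it by cycling through all channels. The resulting schedule is admissible if $K\ge M+K_1+N$. Applying (4) over $w$ and letting $|w|\to\infty$ gives $\omega\ge a-(\ln b)/\bar h$. There are only finitely many maps $\delta$ with $nM<\binom N{f+1}$, so $K_0$ and $b$ can be chosen uniformly. ∎

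## 7 LMI-based Luenberger Gain Design

The gains can be computed from the semidefinite program of [1, Section 7], with one added constraint that bounds their size.

**Lemma 4 (LMI synthesis).** *For an observable pair $(A_o,C_o)$ and $\eta\ge1$, minimize $\theta$ over $P=P^\top$, $Y$ and $\theta$, subject to*
$$
A_o^\top P+PA_o-C_o^\top Y^\top-YC_o+2\eta P\preceq0,\qquad I\preceq P\preceq\theta I,\qquad\|Y\|\le\theta.
$$
*The minimum $\theta^\star(\eta)$ is attained and grows at most polynomially in $\eta$. At a minimizer, $L_o=P^{-1}Y$ satisfies $\|L_o\|\le\theta^\star$ and $\|e^{(A_o-L_oC_o)t}\|\le\sqrt{\theta^\star}e^{-\eta t}$.*

*Proof.* See the Appendix.

These gains have the properties required in Lemma 1. For Theorem 3, solve the program for each pair $(A_o^{(i)},C_o^{(i)})$ and increase $\eta_i$ until (8) holds with $\kappa_i=\sqrt{\theta^\star(\eta_i)}$. For Theorem 2, solve it for the pair (5) associated with $(V(J),\max J)$ at each nonempty node $J$, with $\eta$ sufficiently large.

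## 8 Numerical Examples

Both examples are computed in closed form. They use $A=I_2$, unit residence times, and the rows
$$
C_1=[1\ \ 0],\qquad C_2=[1\ \ 1],\qquad C_3=[0\ \ 1].
$$

### 8.1 Two Alternating Channels

Let channels 1 and 2 alternate. The construction of [1] gives $L_1=l(1,0)^\top$ and $L_2=\frac l2(1,1)^\top$, with both observable poles at $1-l$. In the notation of [1], $\tau_k=2$, $s_k=\frac12$ and $\mu^{(i)}=\kappa^{(i)}=1$. For $l>3$, the hypotheses of [1, Theorem 2] hold with $\eta^{(i)}=2$ and $\delta_i=\frac12$.

The error transition over one cycle is $e^2Q_2Q_1$, where $Q_i=e^{-L_iC_i}$. Each $Q_i$ is symmetric and satisfies $Q_i\succeq\Pi_i$, where $\Pi_i$ is the orthogonal projector onto $\ker C_i$. Hence
$$
\operatorname{tr}(e^2Q_2Q_1)\ge e^2\operatorname{tr}(\Pi_2\Pi_1)=e^2/2>2.
$$
The spectral radius exceeds 1, so this observer is unstable however large $l$ is.

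The discrepancy arises in [1, Section 4.4]. While channel 2 is active, the equation for the observable coordinates of channel 1 should contain the term $-T_{1o}^\top L_2C_2\tilde x$, and likewise with the channels exchanged. The dynamics used there are correct when these terms vanish.

Theorem 3 instead confines the second gain to $\ker C_1$, giving $L_2=l(0,1)^\top$. Both error matrices are then lower triangular, and both eigenvalues of the cycle transition equal $e^{2-l}$.

### 8.2 Three Channels with One Dropout

Now use all three channels, let $\mathcal S$ consist of all pairs, and let $K=6$. A sweep has the leaves $\{1,2\},\{1,3\},\{2,3\},\{3\}$. With $l=\eta+1$, the gains are as follows.

| Node $J$ | $V(J)$ | Gain for channel $\max J$ |
|---|---|---|
| $\{1\}$ | $\mathbb R^2$ | $l(1,0)^\top$ |
| $\{1,2\}$ | $\mathbb R^2$ | $\frac l2(1,1)^\top$ |
| $\{1,3\}$ | $\ker C_2$ | $l(-1,1)^\top$ |
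| $\{2\}$, $\{2,3\}$ | $\ker C_1$ | $l(0,1)^\top$ |
| $\{3\}$ | $\{0\}$ | $0$ |

The memory is one bit. It records whether the first channel of the current leaf has appeared during that channel's phase. Any prescribed rate is attained for sufficiently large $l$.

The kernels meet at angles of at least $\pi/4$, so (12) gives $b=1/\sin(\pi/8)<e$. By Theorem 4, every observer (9) without this bit has an unbounded error for some admissible schedule and initial condition.

### 8.3 Discussion

The memory in Theorem 2 depends only on $f$, but the other costs can be large. The period (6) can be exponential in $N$, and the proof gives a very large constant $\kappa$ in (4). The results concern decay rates and memory, and make no claim of good transients or low noise sensitivity.

## 9 Conclusion

Under bounded residence times and the coverage condition (A1), offline Luenberger gains attain every rate above the limit set by the unobservable modes. A visit counter and $f+1$ memory values suffice when at most $f$ channels are missing from each window. For $1\le f\le N-2$ and $K\ge N(N-1)$, this memory is optimal in the worst case among linear observers. When all channels recur as in (A3), constant gains suffice.

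We leave open the least memory for an individual plant and for shorter windows, and whether the lower residence bound can be removed from Theorem 2.

## 10 Appendices

### 10.1 Auxiliary Lemmas

**Lemma A.1 (Triangular systems).** *Consider a block lower triangular linear system with $k$ diagonal blocks. Suppose the diagonal transitions are bounded by $\gamma e^{\beta(t-t')}$, and the strictly lower part has norm at most $g$. Then the full transition is bounded by*
$$
\gamma e^{\beta(t-t')}\sum_{j=0}^{k-1}\frac{(\gamma g(t-t'))^j}{j!}.
$$

*Proof.* Iterate variation of constants around the diagonal part. The term with $j$ strictly lower factors is bounded by the $j$th summand, and it vanishes for $j\ge k$. ∎

**Lemma A.2 (Norm on a sum of subspaces).** *If $U=U_1+\dots+U_k\subseteq\mathbb R^n$, there is $b\ge1$ such that $\|E|_U\|\le b\max_j\|E|_{U_j}\|$ for every linear map $E$.*

*Proof.* A linear right inverse of the addition map writes each $v\in U$ as $\sum_jv_j$, with $v_j\in U_j$ and $\sum_j\|v_j\|\le b\|v\|$. Apply $E$ and the triangle inequality. ∎

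### 10.2 Proofs of Lemmas from the Main Text

**Lemma 1 (Polynomial prefactor).** Heymann's lemma [17], in dual form, states that an observable pair admits a matrix $L_0$ and a row $g$ for which the single-output pair $(A_o-L_0C_o,gC_o)$ is observable. Let $r$ be the size of $A_o$. By Ackermann's formula, the gain $k(\eta)$ that assigns this pair the eigenvalues $-\eta,\dots,-r\eta$ is polynomial in $\eta$. Put $L_o=L_0+k(\eta)g$ and $\Lambda=A_o-L_oC_o$. Lagrange interpolation gives
$$
e^{\Lambda t}=\sum_{j=1}^re^{-j\eta t}\prod_{i\ne j}\frac{\Lambda+i\eta I}{(i-j)\eta}.
$$
For $\eta\ge1$, each product is bounded by a polynomial in $\eta$. ∎

**Lemma 2 (Spectral splitting).** Let $\Pi$ be the spectral projector of $A$ with kernel $\mathcal X_0$. It is a polynomial in $A$, so it preserves $U$ and $U'$. Suppose $x=x_0+v\in U'$, with $x_0\in\mathcal X_0$ and $v\in U$. Then $\Pi x=\Pi v\in U\cap U'$ and $x-\Pi x\in\mathcal X_0$. ∎

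**Lemma 3 (Ideal map of a visit).** Write $L=L^\eta(V,i)$ and $\Lambda=A_o-L_o(\eta)C_o$. In the orthogonal decomposition
$$
\mathbb R^n=V^\perp\oplus\operatorname{im}T_o\oplus(V\cap\mathcal N_i),
$$
the matrix $A-LC_i$ is block lower triangular. Its middle diagonal block is $\Lambda$, its other diagonal blocks do not depend on $\eta$, and its off-diagonal blocks are polynomially bounded in $\eta$. Lemmas 1 and A.1 give a polynomial bound on $\|\Phi\|$, uniformly for $t\le\bar h$. Define
$$
\Phi^\circ=\Phi-T_oe^{\Lambda t}T_o^\top.
$$
Then (c) follows from Lemma 1 and $t\ge\underline h$.

For $x\in V$, the triangular form gives $\Phi x\in V$ and $T_o^\top\Phi x=e^{\Lambda t}T_o^\top x$. This proves (a). Finally, both $L$ and $T_o$ have range in $V\subseteq V'$. Hence both terms of $\Phi^\circ$ preserve $V'$, which proves (b). ∎

**Lemma 4 (LMI synthesis).** For any feasible point and $L_o=P^{-1}Y$, the function $e^{2\eta t}\xi^\top P\xi$ is nonincreasing along $\dot\xi=(A_o-L_oC_o)\xi$. Together with $I\preceq P\preceq\theta I$ and $\|Y\|\le\theta$, this gives both bounds.

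To bound $\theta^\star$, take $L'=L_o(\eta+1)$ from Lemma 1 and put $\Lambda=A_o-L'C_o+\eta I$. Define
$$
P=2\|\Lambda\|\int_0^\infty e^{\Lambda^\top t}e^{\Lambda t}\,dt,\qquad Y=PL'.
$$
Then $\Lambda^\top P+P\Lambda\preceq0$, which is the first constraint. The estimates
$$
e^{-\|\Lambda\|t}\|\xi\|\le\|e^{\Lambda t}\xi\|\le c(\eta+1)^de^{-t}\|\xi\|
$$
give $I\preceq P\preceq\|\Lambda\|c^2(\eta+1)^{2d}I$. Thus $\theta=\max\{\|P\|,\|Y\|\}$ is feasible and polynomially bounded. The minimum is attained because the sublevel sets are compact. ∎

## References

[1] M. S. Sakha and R. Kamalapurkar, "Switching observers for linear systems: Beyond individual observability," arXiv:2608.10298, 2026.

[2] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *J. Basic Eng.*, vol. 83, 1961.

[3] A. Tanwani, H. Shim, and D. Liberzon, "Observability for switched linear systems: Characterization and observer design," *IEEE Trans. Autom. Control*, vol. 58, 2013.

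[4] L. Y. Wang, G. Yin, F. Lin, M. P. Polis, and W. Chen, "Stochastic observability and convergent analog state estimation of randomly switched linear systems with unobservable subsystems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[5] Z. G. Li, C. Y. Wen, and Y. C. Soh, "Observer-based stabilization of switching linear systems," *Automatica*, vol. 39, 2003.

[6] D. Cheng, L. Guo, Y. Lin, and Y. Wang, "Stabilization of switched linear systems," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[7] F. Colonius and G. Mazanti, "Decay rates for stabilization of linear continuous-time systems with random switching," arXiv:1511.06461.

[8] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, vol. 48, 2010.

[9] D. G. Luenberger, "Observers for multivariable systems," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[10] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Autom. Control*, vol. 63, 2018.

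[11] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006.

[12] J.-W. Lee and P. P. Khargonekar, "Detectability and stabilizability of discrete-time switched linear systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[13] F. Picchiotti, T. Alves Lima, and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

[14] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[15] S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke, "Büchi objectives in countable MDPs," in *Proc. ICALP*, 2019.

[16] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999.

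[17] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Autom. Control*, vol. 13, 1968.
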